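# Shape and scale from one bearing per agent: almost global control of rotating formations without compass, clock or communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies formation control when agents measure only bearings, in their own body frames, and share no frame, no clock and no messages. The agents are kinematic unicycles in the plane or fully actuated kinematic rigid bodies in three-dimensional space. For every shape with distinct points and every rooted sensing digraph, we construct a static, time-invariant feedback that is affine in a single bearing per agent. For sufficiently small gains, it drives the group from almost every initial state to the desired shape and scale, exponentially and without two agents ever meeting. The limit formation rotates at a prescribed rate about a prescribed generic axis. Both the root and the rotation are necessary. Without a root, convergence can occur only from a set of measure zero, and a formation at rest or in pure translation is never asymptotically stable.

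## 1. Introduction

Bearings are the cheapest relative measurements a robot can take, but a static set of bearings says little about a formation. Classical designs compensate with a rigid sensing graph, and still cannot prescribe the scale. Those written in local frames also measure relative orientations (Zhao & Zelazo 2016), estimate them by communication (Tran et al. 2019), or require angle rigidity (Chen et al. 2021). Recently, Zhao et al. (2026) obtained almost global planar formation control on any tree without a common orientation. Their agents measure full relative displacements, keep internal states and exchange messages.

Tang et al. (2021, 2022) discovered that motion can replace rigidity. If the desired bearings are persistently exciting (PE), a spanning tree suffices to stabilize both shape and scale. Their main example is a rotating formation, which they call *relaxed bearing rigid*. Bouazza et al. (2026) added prescribed convergence rates on acyclic digraphs. In these works, all agents compare their bearings with a reference written in a common frame and indexed by a common time. The saving in sensing links is thus paid for with a compass and a synchronized clock on every vehicle. Moreover, the guarantee of Tang et al. (2022) is local. It is natural to ask whether motion alone can do the work.

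Autonomous rotation is familiar from pursuit problems. Bearing-based steering produces regularly spaced circular formations (Marshall et al. 2004; Zheng et al. 2015). Galloway & Dey (2017) describe the circling equilibria of constant bearing pursuit when each agent follows one neighbor. El-Hawwary & Maggiore (2013) arrange unicycles on a common circle over a rooted digraph, using relative positions and headings. To our knowledge, no earlier result stabilizes an arbitrary shape and its scale on a tree from body-frame bearings alone, even locally.

This paper shows that it can be done almost globally, in dimensions two and three, by an affine feedback with small gains (Theorem 1). It follows that **a shape and its scale can be reached almost globally from body-frame bearings, without communication, if and only if the sensing digraph is rooted** (Corollary 1). The law uses $n-1$ bearings, the least possible number. In the plane, each follower measures one angle. The price is that the formation rotates steadily and that each agent controls its attitude. General PE references, higher dimensions and second-order dynamics, which Tang et al. (2022) cover, are not treated.

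The mechanism is as follows. An agent with constant body velocities travels on a circle of known radius, which supplies a unit of length. The center, axis and phase of that circle remain to be corrected. Errors in these quantities appear in different harmonics of the measured bearing, and the agent's own rotation demodulates them. The difficulty is global. A wrong formation can produce exactly the desired bearing for all time, and a follower can orbit upside down. We construct a Lyapunov function that accounts for both possibilities.

Section 2 fixes the setting. Section 3 gives the necessary conditions, the control law and the main theorem. Section 4 constructs the Lyapunov function for the averaged dynamics, and Section 5 returns to the actual closed loop. Section 6 concludes, and the Appendix contains three technical lemmas.

## 2. Preliminaries

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and let $y^\times z=y\times z$. The rotation by the angle $t$ about $e_3$ is $E(t)$. The *horizontal part* of a vector is $y_h=y-y_3e_3$. For a matrix, the subscript $h$ denotes the upper left $2\times2$ block. We identify $\mathbb R^2$ with the horizontal plane and $SO(2)$ with $\{E(t)\}$.

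The mean over $t\in[0,2\pi]$ is $\langle\cdot\rangle$. The derivative of a function $W$ along a vector field $F$ is $FW$. Null sets refer to Lebesgue measure on positions and Haar measure on attitudes. The letters $c,C$ denote positive constants that do not depend on gains still to be chosen.

We use the *inertia theorem* of Ostrowski & Schneider (1962). For a real square matrix $A$, a symmetric $\Sigma$ with $A^\top\Sigma+\Sigma A\succ0$ exists if and only if $A$ has no imaginary eigenvalue. Any such $\Sigma$ is nonsingular, and it has as many positive eigenvalues as $A$ has eigenvalues with positive real part.

### 2.1 Graph theory

The sensing digraph $\mathcal G$ has vertices $1,\dots,n$, with $n\ge2$. An edge $(i,j)$ means that $i$ sees $j$. The digraph is *rooted* if some vertex, labelled $1$, can be reached from every vertex by a directed path. In that case we fix a spanning tree directed toward $1$. Each *follower* $i\neq1$ then has one *parent* $j$, and all other edges are ignored. A digraph that is not rooted has at least two strongly connected components with no outgoing edge.

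### 2.2 Formation control

Let $d\in\{2,3\}$. Agent $i$ has pose $(p_i,R_i)\in\mathbb R^d\times SO(d)$ and obeys

$$\dot p_i=R_iv_i,\qquad \dot R_i=R_i\omega_i^\times. \tag{1}$$

For $d=3$, the inputs $v_i,\omega_i$ are free. For $d=2$, the agent is a unicycle: $\omega_i$ is vertical and $v_i$ is parallel to a body-fixed unit vector $\tau_i$. Along an edge $(i,j)$, agent $i$ measures only

$$g_{ij}=R_i^\top\frac{p_j-p_i}{\|p_j-p_i\|}.\tag{2}$$

A *bearing controller* computes $(v_i,\omega_i)$ from the bearings measured by $i$. It may also use time and an internal state, which has a prescribed initial value and is driven by the same signals. All maps involved are locally Lipschitz. The controller is *static* if it uses neither time nor an internal state.

The desired formation is given by distinct points $p_1^*,\dots,p_n^*$. We say that a solution *reaches the formation* if it exists for all $t\geq 0$ and $\|p_i-p_j\|\to\|p_i^*-p_j^*\|$ for all $i,j$.

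## 3. Bearing-only control of rotating formations

We begin with two obstructions. The second is the usual scale ambiguity.

**Proposition 1.** *Consider any bearing controller.*

1. *If $\mathcal G$ is not rooted, the initial states from which the formation is reached form a null set.*
2. *For any $\mathcal G$, a solution along which all vectors $p_j-p_i$ are constant is not asymptotically stable modulo rigid motions.*

*Proof.* Item (1). Take agents $i$ and $k$ in two different components with no outgoing edge. Translate the initial positions in the component of $k$ by $se_1$. This translates the whole trajectory of that component and leaves $p_i(t)$ unchanged. The squared distance between $i$ and $k$ becomes $\|p_k(t)-p_i(t)+se_1\|^2$, a monic quadratic in $s$. Its second divided difference is $1$, so it cannot have the same limit for three values of $s$. The set in question is Borel and meets each line of a parallel family in at most two points. By Fubini's theorem it is null.

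Item (2). For every $s>0$, the positions $p_1+s(p_i-p_1)$ have the original velocities and, with the original attitudes, give the original bearings. They therefore define a solution with a different constant scale. ∎

We therefore ask the formation to rotate at a rate $\omega^*>0$ about an axis attached to it. We write the points $p_i^*$ in coordinates in which this axis is $\mathbb Re_3$.

**Assumption 1.** The digraph is rooted, and for each follower $i$ with parent $j$,

$$(p_j^*-p_i^*)_h\cdot\big(p_i^*+s(p_j^*-p_i^*)\big)\neq0\qquad\text{for } s\in\{0,\tfrac12,1\}.\tag{3}$$

Condition (3) holds for almost every axis, whatever the shape. Choose a direction parallel to no tree edge, and place the axis outside three planes per edge. For $d=2$, place the center outside three lines per edge.

For $d=2$, we label the body coordinates so that $\tau_i=e_3\times p_i^*/\|p_i^*\|$. If the root has $p_1^*=0$ then (3) fails, so this is well defined. Each follower $i$, with parent $j$, stores the following constants:

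- the desired bearing $g_{ij}^*=(p_j^*-p_i^*)/\|p_j^*-p_i^*\|$;
- the point $o_i=(e_3\cdot p_j^*)e_3$;
- the unit vector $\ell_i$ parallel to $(g^*_{ij})_h$ with $\ell_i\cdot p_j^*>0$;
- the matrix $\Pi_i=I$ if $d=3$, or $\Pi_i=\tau_i\tau_i^\top$ if $d=2$.

Let $\varepsilon,\kappa,\eta>0$ and $D=\operatorname{diag}(1,1,\eta)$. The root applies the constant inputs $\omega_1=\omega^*e_3$ and $v_1=\omega^*e_3\times p_1^*$. The followers apply

$$\begin{aligned}\omega_i&=\omega^*e_3+\varepsilon\kappa\,D\big(\ell_i\times(g_{ij}-g_{ij}^*)\big),\\ v_i&=\omega_i\times(p_i^*-o_i)+\varepsilon\,\Pi_i(g_{ij}-g_{ij}^*).\end{aligned}\tag{4}$$

This law is static, bounded and affine in $g_{ij}$. For $d=2$, it respects the unicycle constraint.

**Theorem 1.** *Let $d\in\{2,3\}$ and let Assumption 1 hold. Choose $\eta$ sufficiently small, then $\kappa$ sufficiently small given $\eta$, and then $\varepsilon$ sufficiently small given both. The closed loop (1), (4) has the following properties.*

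1. *In the relative poses along the tree, the desired formation is a locally exponentially stable equilibrium.*
2. *For almost every initial state, the solution exists for all $t\ge0$, no two agents ever have the same position, and*
$$p_i(t)-\bar p-R_1(t)p_i^*\to0,\qquad R_1(t)^\top R_i(t)\to I$$
*exponentially for every $i$. Here $\bar p=p_1(0)-R_1(0)p_1^*$ and $R_1(t)=R_1(0)E(\omega^*t)$.*

The proof occupies Sections 4 and 5. Together with Proposition 1, the theorem gives a complete answer to the question of which graphs suffice.

**Corollary 1.** *For the agents of Section 2.2 and any distinct points $p_i^*$, the following are equivalent.*

1. *The digraph $\mathcal G$ is rooted.*
2. *Some bearing controller reaches the formation from a set of positive measure.*
3. *Some static affine bearing controller reaches it from almost every initial state.*

**Remark 1.** The word "almost" cannot be dropped for a static law with one bearing per follower. Suppose a follower is farther from the axis than its parent. Its desired line of sight then meets, at a second point, the cylinder about the axis that contains the parent's orbit. Placing the parent there gives another rigidly rotating solution with $g_{ij}\equiv g_{ij}^*$.

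**Remark 2.** The relative dynamics are autonomous and the desired equilibrium is hyperbolic. Small constant errors in the coefficients of (4), including unequal values of $\omega^*$, therefore only shift it to a nearby stable rigid formation. There is no reference phase along which agents could drift apart.

## 4. Averaged dynamics of one follower

We use averaging and a composite Lyapunov function, as is standard for systems with several time scales (Khalil 2002). The standard theorems do not apply directly, because the bearing is discontinuous at collisions and the averaged system has several critical sets.

### 4.1 Error dynamics

Fix a tree edge $(i,j)$ and drop the indices on $g,g^*,\ell,\Pi,\tau$. Choose units such that $\omega^*=1$ and $\|(p_j^*)_h\|=1$. This only multiplies $\varepsilon$ and $\kappa$ by fixed positive numbers. We take $\eta,\kappa\le1$.

Turn the body coordinates of $i$ about $e_3$ so that $\ell=e_1$. Turn those of $j$ so that $p_j^*-o_i$ becomes $e_1$. In the new coordinates of $i$, write $p_i^*-o_i=a$ and $p_j^*-o_i=E(\varphi^*)e_1$. Then (3) gives

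$$\cos\varphi^*>0,\quad a_2=\sigma:=\sin\varphi^*,\quad g_2^*=0,\quad |g_3^*|<1,\quad \|a_h\|\ne1,\quad g^*\cdot a_h\neq0.\tag{5}$$

Define the orbit centers $\bar p_i=p_i-R_ia$ and $\bar p_j=p_j-R_je_1$, and put

$$x=R_i^\top(\bar p_j-\bar p_i),\qquad Q=R_i^\top R_j.$$

The goal is $(x,Q)=(0,E(\varphi^*))$. Let $\delta_v=v_j-\omega_j\times e_1$ and $\delta_\omega=\omega_j-e_3$. These vanish if $j$ is the root. Otherwise they are linear in the bearing error of $j$. From (4),

$$\dot x=-\omega_i\times x-\varepsilon\Pi(g-g^*)+Q\delta_v,\qquad \dot Q=-\omega_i^\times Q+Q(e_3+\delta_\omega)^\times .$$

Remove the nominal rotation by setting $X=E(t)x$, $S=E(t)QE(-t)$ and $\xi=(X,S)$. Write $u=E(t)e_1$ and $u'=E(t)e_2$. The relative position and the bearing become

$$Z=X+Su-E(t)a,\qquad B=Z/\|Z\|=E(t)g .$$

With $\nu=\eta(u'\cdot B)e_3-(B_3-g_3^*)u'$, we obtain

$$\begin{aligned}\dot X&=-\varepsilon E(t)\Pi(g-g^*)-\varepsilon\kappa\,\nu\times X+SE(t)\delta_v,\\ \dot S&=-\varepsilon\kappa\,\nu^\times S+S\,(E(t)\delta_\omega)^\times .\end{aligned}\tag{6}$$

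For $\delta_v=\delta_\omega=0$, the mean of the right-hand side at fixed $\xi$ is $\varepsilon F$, where

$$F=F_0+\kappa F_1,\qquad F_0=(-U,0),\qquad F_1=(-w\times X,\,-w^\times S),\tag{7}$$

$$U=\langle E\Pi(g-g^*)\rangle,\quad w=q\times e_3+\eta Ne_3,\quad q=\langle B_3u\rangle,\quad N=\langle u'\cdot B\rangle .$$

A shift of $t$ shows that $F$ is equivariant under

$$\psi\cdot(X,S)=\big(E(\psi)X,\;E(\psi)SE(-\psi)\big).\tag{8}$$

The following quantities describe $S$:

$$\Phi=\langle u\cdot Su\rangle,\qquad\Psi=\langle u'\cdot Su\rangle,\qquad\lambda=\tfrac12(1+S_{33}),\qquad\mu=(S_{31},S_{32},0)^\top .$$

Expressing $S$ by a unit quaternion shows that, for some angle $\varphi$,

$$(\Phi,\Psi)=\lambda(\cos\varphi,\sin\varphi),\qquad\|\mu\|^2=4\lambda(1-\lambda),\qquad\|S_h-\lambda E(\varphi)_h\|=1-\lambda.\tag{9}$$

We call $S$ *coaxial* if $\mu=0$. Then either $\lambda=1$ and $S=E(\varphi)$, or $\lambda=0$ and the follower is upside down. For $d=2$ we always have $\lambda=1$. Set

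$$\mathcal S_0=\{E(\varphi^*)\},\qquad\mathcal S_1=\{E(\pi-\varphi^*)\},\qquad\mathcal S_2=\{\lambda=0\}.$$

The set $\mathcal S_2$ is a single orbit of (8) for $d=3$, and is empty for $d=2$. Let $\varrho(S)$ be the distance from $S$ to $\mathcal S_0\cup\mathcal S_1\cup\mathcal S_2$.

Let $M_a$ be the planar rotation-dilation that sends $e_1$ to $a_h$, and put $M=S_h-M_a$. Then

$$Z_h=X_h+Mu,\qquad Z_3=X_3-a_3+\mu\cdot u.\tag{10}$$

Since $\|S_h\|=1\neq\|a_h\|=\|M_a\|$, we have $M\ne0$. Thus $Z$ has at most two zeros per period, and $F$ is continuous by dominated convergence. If $S$ is coaxial, then $S_h$ is orthogonal and $M$ is invertible.

### 4.2 Position of the orbit

**Lemma 1.** *There are a continuous map $X_*:SO(d)\to\mathbb R^d$ and a $C^1$ function $\Gamma\ge0$, both compatible with (8), with the following properties.*

1. *$\Gamma$ and $F_0$ vanish on the graph $\mathcal M=\{X=X_*(S)\}$. Off $\mathcal M$, we have $\Gamma>0$ and $F_0\Gamma<0$.*
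2. *$X_*(S)$ is vertical for coaxial $S$, and $X_*(E(\varphi^*))=0$. Near the coaxial points of $\mathcal M$, $Z$ never vanishes and $F,X_*,\Gamma$ are smooth.*
3. *Near the sets $\mathcal C_l=\{(X_*(S),S):S\in\mathcal S_l\}$, we have $F_0\Gamma\le-c\|X-X_*(S)\|^2$.*

*Proof.* *Case $d=2$.* Take $X_*=0$ and $\Gamma=\|X\|^2/2$. The bearing $g$ is the direction of $z_0+E(-t)X$, where $z_0=Se_1-a\ne0$. At $X=0$ it is constant, so $U=0$.

Write $E(-t)X=(\alpha,\beta)$ and $z_0=(\alpha_0,\beta_0)$ in components along $\tau$ and along $a$. Let $\theta(\alpha,\beta)=\alpha/\sqrt{\alpha^2+\beta^2}$. The circle traced by $(\alpha,\beta)$ is symmetric under $\alpha\mapsto-\alpha$, so

$$-F_0\Gamma=X\cdot U=\tfrac12\big\langle\alpha\,[\theta(\alpha_0+\alpha,\beta_0+\beta)-\theta(\alpha_0-\alpha,\beta_0+\beta)]\big\rangle .$$

The function $\theta$ is strictly increasing in its first argument whenever the second is nonzero. Hence this mean is positive for $X\ne0$.

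On $\mathcal S_0\cup\mathcal S_1$, the vector $z_0$ is parallel to $g^*$, so $\beta_0\ne0$ by (5). Then $\partial_\alpha\theta(\alpha_0,\beta_0)>0$, which gives item (3).

*Case $d=3$.* Regard $X$, $\mu$ and $M\neq0$ in (10) as independent variables, and define

$$G(X,\mu,M)=\langle\|Z\|\rangle-g_3^*X_3 .$$

This is an averaged form of the potential behind the feedback $g-g^*$ of Tron et al. (2016) and Zhao et al. (2019). It is $C^1$, convex in $(X,\mu)$, and coercive in $X$. Its gradients are $\nabla_XG=U$ and $\nabla_\mu G=q$. Substituting $t+\pi$ for $t$ gives the symmetry

$$G(X_h,X_3,\mu,M)=G(-X_h,X_3,-\mu,M).\tag{11}$$

The minimizer in $X$ is unique. Suppose that $X$ and $X+\Delta$ were two different minimizers. Then $s\mapsto\|Z(t)+s\Delta\|$ would be affine on $[0,1]$ for every $t$. This forces $Z(t)=s(t)\Delta$ with $s(t)\notin(-1,0)$. By continuity, $B$ would be a constant unit vector almost everywhere. That contradicts $\langle B\rangle=g_3^*e_3$.

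The minimizer $X_*(\mu,M)$ is therefore continuous. The value $H(\mu,M)=\min_XG$ is $C^1$, and its derivatives are the partial derivatives of $G$ at the minimizer (Danskin 1967). Take $\Gamma=G-H$. Then $F_0\Gamma=-\|\nabla_XG\|^2$, which gives item (1).

By (11) and uniqueness, $X_*$ is vertical when $\mu=0$. At $(0,E(\varphi^*))$ we have $g\equiv g^*$ and hence $U=0$, so this point lies on $\mathcal M$.

At a coaxial point of $\mathcal M$, $Z_h=Mu$ never vanishes, so $G$ and $F$ are smooth nearby. The second derivative of $G$ in a direction $(\Delta,\Delta_\mu)$ of the variables $(X,\mu)$ is

$$\big\langle\|(I-BB^\top)(\Delta+(\Delta_\mu\cdot u)e_3)\|^2/\|Z\|\big\rangle .$$

It vanishes only if $\Delta+(\Delta_\mu\cdot u)e_3$ is parallel to $Z$ for all $t$. Since $Mu$ takes every horizontal direction, this gives $\Delta_h=0$. It then gives $\Delta_3+\Delta_\mu\cdot u\equiv0$, so $(\Delta,\Delta_\mu)=0$. The Hessian in $(X,\mu)$ is thus positive definite. The implicit function theorem yields items (2) and (3). ∎

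### 4.3 Axis and phase of the orbit

On $\mathcal M$, define $P_1=\frac12q\cdot\mu$ and $P_2=\frac12q\cdot(e_3\times\mu)$. Both vanish for $d=2$. The next lemma shows that one bearing detects every tilt of the axis, despite the unknown and varying range.

**Lemma 2.** *On $\mathcal M$, we have $q=0$ at coaxial points, and everywhere*

$$P_1\ge c\|\mu\|^2,\qquad|P_2|\le C(1-\lambda)P_1 .$$

*Proof.* Let $d=3$. The function $H$ is convex in $\mu$, it is even in $\mu$ by (11), and $q=\nabla_\mu H$. Hence $q=0$ at $\mu=0$, and

$$2P_1\ge H(\mu,M)-H(0,M).$$

Let $\mu\ne0$ and $X=X_*(\mu,M)$. Split $Z=Z^0+Y$, where

$$Z^0=Mu+(X_3-a_3)e_3,\qquad Y=X_h+(\mu\cdot u)e_3 .$$

By (11) and the triangle inequality,

$$H(0,M)\le\langle\|Z^0\|\rangle-g_3^*X_3\le\tfrac12\big\langle\|Z^0+Y\|+\|Z^0-Y\|\big\rangle-g_3^*X_3=H(\mu,M).$$

Equality would require $Z^0\times Y\equiv0$, and hence $(X_3-a_3)X_h=(\mu\cdot u)Mu$ for all $t$. Evaluating at a zero of $\mu\cdot u$ shows that both sides vanish identically. This is impossible, since $\mu\ne0$ and $M\ne0$. Therefore $P_1>0$ whenever $\mu\ne0$.

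Near coaxial points, $H$ is smooth. Its Hessian $K(M)$ in $\mu$ at $\mu=0$ is a Schur complement of the Hessian of $G$, so it is positive definite. Evenness gives $q=K(M)\mu+O(\|\mu\|^3)$. With compactness, this proves $P_1\ge c\|\mu\|^2$. It also gives $|P_2|\le CP_1$ everywhere.

It remains to improve the last bound near $\lambda=1$. There, (9) gives $M=M_0+O(\|\mu\|^2)$ with $M_0=E(\varphi)_h-M_a$. The matrix $M_0$ commutes with planar rotations. Hence $H(\cdot,M_0)$ is rotation invariant, and $K(M_0)$ is a multiple of the identity. It follows that $P_2=O(\|\mu\|^4)=O((1-\lambda)P_1)$. ∎

Consider now the motion $\dot S=-w^\times S$, with $w$ evaluated on $\mathcal M$. Expanding $Su$ in the basis $(u,u',e_3)$ gives

$$\langle u\times Su\rangle=\Psi e_3+\tfrac12\mu\times e_3,\qquad\langle u'\times Su\rangle=-\Phi e_3+\tfrac12(e_3\times\mu)\times e_3 .$$

The derivatives of $\Phi$ and $\Psi$ are the scalar products of $w$ with these two vectors. Therefore

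$$\dot\Phi=P_1+\eta N\Psi,\qquad\dot\Psi=P_2-\eta N\Phi.\tag{12}$$

On $\{\lambda=1\}$, the vector $E(-t)Z=X_*+E(\varphi)e_1-a$ is constant in $t$. Denoting its norm by $r(\varphi)>0$, we get from (5)

$$N=\frac{\sin\varphi-\sigma}{r(\varphi)}.\tag{13}$$

So the phase obeys $\dot\varphi=-\eta N$, with a sink at $\varphi^*$ and a source at $\pi-\varphi^*$.

The function $-\Phi$ is a trace-type attitude error, as used for observers by Trumpf et al. (2012). It decreases under the tilt terms of (12), but not under the phase terms. We correct it near $\lambda=1$. For an integer $m\geq2$, put

$$f(S)=-\Phi e^{\chi},\qquad\chi=\lambda^m(\gamma\Psi+|\gamma|),\qquad\gamma=\frac{\sigma}{1-\sigma^2}.$$

The function $f$ is smooth and invariant under (8), and $\chi\ge0$.

**Lemma 3.** *For a suitable $m$ and all sufficiently small $\eta$, we have $F_1f\le-c\eta\varrho^2$ on $\mathcal M$. Moreover, $f$ attains its minimum only on $\mathcal S_0$ and its maximum only on $\mathcal S_1$. It is negative on $\mathcal S_0$, positive on $\mathcal S_1$ and zero on $\mathcal S_2$, and $df=0$ on all three sets.*

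*Proof.* From (12) and $\lambda^2=\Phi^2+\Psi^2$, we obtain $-e^{-\chi}F_1f=T_1+\eta T_2$, where

$$T_1=P_1+\gamma\lambda^m\Phi P_2+m\lambda^{m-2}(\gamma\Psi+|\gamma|)(\Phi^2P_1+\Phi\Psi P_2),$$

$$T_2=N(\Psi-\gamma\lambda^m\Phi^2).$$

Lemma 2 allows us to write $P_2=sP_1$ with $|s|\le C(1-\lambda)$. We have $\Phi^2+\Phi\Psi s\ge-s^2/4$ and $0\le\gamma\Psi+|\gamma|\le2|\gamma|$. Hence

$$T_1\ge P_1\Big[1-C|\gamma|\lambda^m(1-\lambda)-\tfrac12C^2|\gamma|\,m\lambda^{m-2}(1-\lambda)^2\Big].$$

Both subtracted terms are $O(1/m)$, uniformly for $\lambda\in[0,1]$. Fix $m$ so that $T_1\ge P_1/2\ge c\|\mu\|^2$.

On $\{\lambda=1\}$, the choice of $\gamma$ yields the factorization

$$\Psi-\gamma\Phi^2=(\sin\varphi-\sigma)\,\frac{1+\sigma\sin\varphi}{1-\sigma^2},$$

whose last factor is positive. Near this set, $N$ differs from (13) by $O(\|\mu\|)$. The other factor of $T_2$ differs from the expression above by $O(\|\mu\|^2)$. Young's inequality gives

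$$T_2\ge c(\sin\varphi-\sigma)^2-C\|\mu\|^2 .$$

The two zeros of $\sin\varphi-\sigma$ are simple, so $\varrho^2\le C\big((\sin\varphi-\sigma)^2+\|\mu\|^2\big)$ in this region.

Near $\{\lambda=0\}$, we have $|T_2|\le C\lambda\le C\|\mu\|^2$ and $\varrho\le C\|\mu\|$. Away from both sets, $\|\mu\|$ is bounded below. Thus $T_2\ge c\varrho^2-C\|\mu\|^2$ everywhere. For small $\eta$, the term $T_1$ absorbs $C\eta\|\mu\|^2$, which proves the inequality.

At an extremum of $f$ we have $F_1f=0$, and hence $\varrho=0$. The signs of $f$ follow from $\cos\varphi^*>0$, and they locate the extrema. Finally, $|f|\le C\lambda=O(\varrho^2)$ near $\mathcal S_2$, so $df=0$ there as well. ∎

### 4.4 A strict Lyapunov function

Let $\mathcal C=\mathcal C_0\cup\mathcal C_1\cup\mathcal C_2$ and $W=\Gamma+f$. Then $dW=0$ on $\mathcal C$, and $W$ takes a different constant value on each $\mathcal C_l$.

**Proposition 2.** *Fix $\eta$ as in Lemma 3, and let $\mathcal K=\{\|X\|\le r_0\}\times SO(d)$ contain $\mathcal M$ in its interior. For all sufficiently small $\kappa$, the field $F$ is tangent to $\mathcal C$, and there is $c_\kappa>0$ such that*

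$$FW\le-c_\kappa\operatorname{dist}(\xi,\mathcal C)^2\qquad\text{on }\mathcal K .$$

*Proof.* On $\mathcal C$, we have $U=q=0$ and $X$ is vertical, so $w\times X=0$. On $\mathcal C_0\cup\mathcal C_1$, also $N=0$. On $\mathcal C_2$, the velocity $-\eta Ne_3^\times S$ is tangent to $\mathcal S_2$, along which $X_*$ is constant by symmetry. Hence $F_0$ and $F_1$ are tangent to $\mathcal C$.

We have $FW=F_0\Gamma+\kappa F_1W$. Near $\mathcal C$, use the coordinates $\zeta=X-X_*(S)$ and $S$.

The smooth function $F_1\zeta$ vanishes on $\mathcal C$. Also $\partial_\zeta\Gamma=O(\|\zeta\|)$ and $\partial_S\Gamma=O(\|\zeta\|^2)$. Therefore $F_1\Gamma=O\big(\|\zeta\|(\|\zeta\|+\varrho)\big)$. Since $df=O(\varrho)$, Lemma 3 gives $F_1f\le-c\varrho^2+C\|\zeta\|\varrho$. On a neighborhood of $\mathcal C$ that is independent of $\kappa$, we conclude that

$$FW\le-c\|\zeta\|^2-c\kappa\varrho^2+C\kappa\|\zeta\|(\|\zeta\|+\varrho).$$

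For small $\kappa$, this is at most $-\frac c2(\|\zeta\|^2+\kappa\varrho^2)$.

On the compact remainder of $\mathcal K$, the continuous function $F_0\Gamma$ is nonpositive and vanishes only on $\mathcal M$. There $d\Gamma=0$, so $F_1W=F_1f<0$. By compactness, $FW<0$ on the whole remainder when $\kappa$ is small. ∎

## 5. Stability analysis of the closed loop

We now treat the actual dynamics (6), with the parent's trajectory as a given input. Let $\xi_k=\xi(2\pi k)$. Let $\delta_k$ be the maximum of $\|\delta_v\|+\|\delta_\omega\|$ over $[2\pi k,2\pi(k+1)]$.

**Proposition 3.** *Let $\eta$, $\kappa$ and $\varepsilon$ be successively small enough. Suppose that the parent follows its control law, that its trajectory exists for all $t\ge0$, and that $\delta_k\to0$ exponentially. Then, for almost every initial pose of the follower, the solution exists for all $t\ge0$ and $(x,Q)\to(0,E(\varphi^*))$ exponentially. For $\delta_v=\delta_\omega=0$, the linearization at this equilibrium is exponentially stable.*

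*Proof.* By Lemma A.1, almost every initial pose gives a solution that exists for all time. We consider only such solutions.

*Step 1: boundedness.* Suppose that $\|X_k\|$ is large, and let $\hat X=X_k/\|X_k\|$. Over the next period, both $B$ and $X/\|X\|$ equal $\hat X+O(\varepsilon+\delta_k+1/\|X_k\|)$. The term $\nu\times X$ in (6) does not change $\|X\|$. Hence

$$\|X_{k+1}\|-\|X_k\|=-2\pi\varepsilon\big[\beta+O(\varepsilon+1/\|X_k\|)\big]+O(\delta_k).$$

Here $\beta=1-g_3^*\hat X_3\ge1-|g_3^*|$ for $d=3$, and $\beta=\langle(E\tau\cdot\hat X)^2\rangle=\frac12$ for $d=2$. In addition, $\|X\|$ always changes by $O(\varepsilon+\delta_k)$ per period.

So there is $r_0$, independent of the gains, such that for small $\varepsilon$ all late samples lie in $\mathcal K$. Enlarge $r_0$ as required by Proposition 2, and fix $\eta$ and $\kappa$ as in that proposition.

*Step 2: averaging.* Over one period, $\xi$ moves by at most $C(\varepsilon+\delta_k)$. For two states at distance $s$, the corresponding values of $B$ at time $t$ differ by at most $\min\{2,Cs/\|Z(t,\xi)\|\}$.

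The mean of this bound is continuous in $\xi$ and decreases to $0$ as $s\downarrow0$, because $Z$ has finitely many zeros. By Dini's theorem, the convergence is uniform on $\mathcal K$. Since $W$ is $C^1$, for all $k$ large enough that $\delta_k\le\varepsilon$ and $\xi_k\in\mathcal K$,

$$W(\xi_{k+1})-W(\xi_k)=2\pi\varepsilon\,[FW(\xi_k)+o(1)]+O(\delta_k),\tag{14}$$

where $o(1)\to0$ uniformly as $\varepsilon\to0$.

By Proposition 2 and Lemma A.2, we obtain the following. Given any neighborhoods $V_l$ of the sets $\mathcal C_l$, if $\varepsilon$ is small enough, then the samples of each solution eventually remain in one $V_l$. The next two steps specify the $V_l$, independently of $\varepsilon$.

*Step 3: linearization.* Near the points $\mathcal C_0$ and $\mathcal C_1$, take smooth coordinates $y$ centered at the point. Near the circle $\mathcal C_2$, write

$$\xi=\psi\cdot\big(X_*(S_0)+y',\ \exp(y''^\times)S_0\big),\qquad S_0=\operatorname{diag}(1,-1,-1),$$

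where $y=(y',y'')$ and $y''$ is horizontal. Since $E(\psi)S_0E(-\psi)=E(2\psi)S_0$, the convex set $\mathbb R\times\{\|y\|<s\}$ covers a neighborhood of $\mathcal C_2$. We lift orbits to this cover, on which $F$ and $W$ do not depend on $\psi$.

In each case, the $y$-component of $F$ is $A_0y+O(\|y\|^2)$. The full Jacobian $A$ of $F$ is constant on $\{y=0\}$, and its spectrum contains that of $A_0$. Let $\Sigma$ be the Hessian of $W$ in $y$ at $0$. Proposition 2 gives

$$A_0^\top\Sigma+\Sigma A_0\prec0 .$$

By the inertia theorem, $\Sigma$ is nonsingular.

At $\mathcal C_0$, the function $W$ has a minimum, so $\Sigma\succ0$. At $\mathcal C_1$ and $\mathcal C_2$, it has no local minimum. Indeed, $W=f$ on $\mathcal M$, the function $f$ has a strict maximum on $\mathcal S_1$, and $f<0$ at rotations about a horizontal axis by an angle slightly less than $\pi$. In these two cases $\Sigma$ has a negative eigenvalue. The inertia theorem then shows that $A$ has an eigenvalue with positive real part.

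*Step 4: local behavior.* Near $\mathcal C$, the system (6) is smooth in $\xi$. The map $\Theta_k:\xi_k\mapsto\xi_{k+1}$ therefore satisfies

$$\Theta_k=\mathrm{id}+2\pi\varepsilon F+O(\varepsilon^2+\delta_k)\qquad\text{in }C^1 .$$

On $V_l=\{\|y\|<s\}$, it follows that

$$D\Theta_k=I+2\pi\varepsilon\big[A+O(s+\varepsilon+\delta_k/\varepsilon)\big].\tag{15}$$

Choose $s$ small, then $\varepsilon$ small, and consider large $k$.

For $l=1,2$, Lemma A.3 shows that the states at time $2\pi k$ whose later samples all stay in $V_l$ form a null set. The flow from time $0$ to time $2\pi k$ is a diffeomorphism on its open domain. Taking preimages, and then the union over $k$, we discard only a null set of initial poses.

All remaining solutions end up in $V_0$. There, (15) makes $\Theta_k$ a contraction in the norm defined by $\Sigma$. At $y=0$ we have $g\equiv g^*$, so $\Theta_k(0)=O(\delta_k)$. Thus

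$$\|y_{k+1}\|_\Sigma\le(1-c\varepsilon)\|y_k\|_\Sigma+C\delta_k .$$

The samples converge exponentially. By Gronwall's inequality, so does the solution between samples.

Finally, $(X,S)=(x,Q)$ at the sampling times. For $\delta_v=\delta_\omega=0$, the time-$2\pi$ map of the linearized autonomous system is therefore a contraction. ∎

*Proof of Theorem 1.* There are finitely many tree edges, so the gains can be chosen to satisfy Proposition 3 on all of them.

Item (1). In the variables $(x,Q)$ of the tree edges, the closed loop is autonomous and smooth near the desired point. Listing parents before their followers makes the Jacobian block triangular. Its diagonal blocks are Hurwitz by Proposition 3.

Item (2). We add the agents one at a time in the same order. The root has $\delta_v=\delta_\omega=0$. For any other parent, exponential convergence of its bearing error implies $\delta_k\to0$ exponentially.

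Suppose that the agents added so far converge exponentially for almost every choice of their initial poses. For each such choice, Proposition 3 gives the same conclusion for almost every initial pose of the next follower. The sets involved are Borel, so Fubini's theorem completes the induction.

Hence all relative poses along the tree converge exponentially. The root keeps $p_1-R_1p_1^*$ constant, which gives the stated limits.

It remains to exclude collisions between two agents that are not adjacent in the tree. The closed loop is smooth wherever no tree edge has zero length, and the condition $p_i=p_k$ defines a submanifold of codimension $d\ge2$. The initial states that reach it lie in a smooth image of a manifold of dimension one larger than this submanifold. That dimension is less than the dimension of the state space, so these states form a null set. ∎

## 6. Conclusion

For kinematic unicycles in the plane and fully actuated kinematic rigid bodies in space, steady rotation replaces rigidity, range sensing, a common frame and a common clock at once. One body-frame bearing per follower and a static affine law with small gains determine shape and scale from almost every initial state. A rooted sensing digraph is exactly what is needed.

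The gain thresholds come from compactness arguments and are not explicit. Collisions are excluded for almost every initial state, but no minimum separation is guaranteed. Explicit gains, safety margins, limited fields of view and underactuated vehicles in three dimensions are left for future work.

## Appendix. Technical lemmas

**Lemma A.1.** *Fix a trajectory of the parent on $[0,\infty)$ under its control law. For small $\varepsilon$, the initial poses of the follower whose solutions do not exist for all $t\geq0$ form a null set.*

*Proof.* Velocities are bounded, so a solution can end only if $r=\|p_j-p_i\|\to0$ in finite time. The nominal speeds are $1$ and $\|a_h\|$. Let $\beta=|1-\|a_h\||>0$. The inputs differ from their nominal values by $O(\varepsilon)$.

Hence there is $T>0$ with the following property for small $\varepsilon$. On any interval $[t_0,t_0+T]$, the relative velocity stays within $\beta/2$ of the vector $R_j(t_0)e_2-R_i(t_0)(e_3\times a)$, whose norm is at least $\beta$. The component of $p_j-p_i$ along this vector grows at rate at least $\beta/2$. Therefore, as long as $r\ge\rho$, where $\rho<\frac12$,

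$$\int_{t_0}^t\frac{dt'}{r(t')}\le C\log\frac1\rho .$$

The divergence of the follower's vector field on $\mathbb R^d\times SO(d)$ is at most $C\varepsilon(1+1/r)$ in absolute value. By Liouville's formula, the Jacobian determinant of the flow is at least $c\rho^{C\varepsilon}$ until $r$ reaches $\rho$.

Divide $[t_0,t_0+T]$ into $O(1/\rho)$ intervals of length at most $\rho$. Consider the poses at time $t_0$ with $r(t_0)>\rho$ for which $r$ first equals $\rho$ in a given interval. At the start of that interval, they lie within distance $C\rho$ of the parent, in a set of volume $O(\rho^d)$.

Summing over the intervals, the poses with $r(t_0)>\rho$ that collide by time $t_0+T$ have measure $O(\rho^{d-1-C\varepsilon})$. For small $\varepsilon$, this tends to $0$ with $\rho$. So the poses that collide in $(t_0,t_0+T]$ form a null set. Pull this set back to time $0$ and take the union over rational $t_0$. ∎

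**Lemma A.2.** *Let $W$ and $\Lambda$ be continuous functions on a compact metric space. Suppose that $W$ takes distinct constant values on finitely many disjoint compact sets $\mathcal C_l$, and that $\Lambda\geq0$ vanishes only on their union. Given neighborhoods $V_l$ of the $\mathcal C_l$ and $C>0$, there is $\theta>0$ such that the following holds for all small $\varepsilon$. Every sequence with*

$$\operatorname{dist}(\xi_{k+1},\xi_k)\le C\varepsilon,\qquad W(\xi_{k+1})-W(\xi_k)\le-\varepsilon(\Lambda(\xi_k)-\theta)$$

*eventually remains in one $V_l$.*

*Proof.* Choose $s$ such that the $3s$-neighborhoods of the $\mathcal C_l$ are disjoint and lie in the $V_l$. Let $\Lambda_s>0$ be a lower bound for $\Lambda$ outside the $s$-neighborhoods. Let $\Delta>0$ be such that $4\Delta$ is less than $s\Lambda_s/(2C)$ and less than every gap between the values $W(\mathcal C_l)$.

Choose open neighborhoods $V_l'$, inside the $s$-neighborhoods, on which $|W-W(\mathcal C_l)|<\Delta$. Take $\theta\le\Lambda_s/2$ such that $\Lambda\ge2\theta$ outside $V'=\bigcup V_l'$. Let $\varepsilon\theta\le\Delta$ and $C\varepsilon\le s$.

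Each step that starts outside $V'$ decreases $W$ by at least $\varepsilon\theta$. So the sequence visits $V'$ infinitely often, and $W$ increases by at most $\Delta$ between consecutive visits. The sequence therefore cannot pass from one $V_l'$ to another with a higher value of $W$. Eventually it visits only one of them.

An excursion from that $V_l'$ that leaves $V_l$ makes at least $s/(C\varepsilon)$ steps at distance between $s$ and $3s$ from $\mathcal C_l$. These steps decrease $W$ by at least $s\Lambda_s/(2C)>4\Delta$. The sequence could then not return to $V_l'$, which is a contradiction. ∎

The last lemma is the usual cone argument of stable manifold theory, in the nonautonomous form needed here.

**Lemma A.3.** *Let $A$ have an eigenvalue with positive real part. There is $\theta>0$ such that the following holds for all small $\varepsilon$. Let $\Theta_k$ be $C^1$ maps on an open convex set $V$, with $\Theta_k-\mathrm{id}$ uniformly bounded and $\|D\Theta_k-I-\varepsilon A\|\le\varepsilon\theta$. Then the initial points of sequences $\xi_{k+1}=\Theta_k(\xi_k)$ that stay in $V$ form a null set.*

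*Proof.* Choose $\alpha>0$ such that $A-\alpha I$ has no imaginary eigenvalue and has at least one eigenvalue with positive real part. The inertia theorem provides a symmetric $\Sigma$, with a positive eigenvalue, such that

$$A^\top\Sigma+\Sigma A-2\alpha\Sigma\succ0 .$$

Let $\Delta_k$ be the difference of two sequences that stay in $V$. By convexity, $\Delta_{k+1}=(I+\varepsilon A+\varepsilon A_k)\Delta_k$ with $\|A_k\|\le\theta$. For small $\theta$ and $\varepsilon$, this gives

$$\Delta_{k+1}^\top\Sigma\Delta_{k+1}\ge(1+2\alpha\varepsilon)\,\Delta_k^\top\Sigma\Delta_k .$$

Since $\Delta_k$ grows at most linearly, we must have $\Delta_0^\top\Sigma\Delta_0\le0$. Thus each line parallel to a positive eigenvector of $\Sigma$ contains at most one of the initial points. Fubini's theorem finishes the proof. ∎
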